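\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bt}{\boldsymbol{t}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of Posterior Concentration\\ for Bayesian Dyadic Trees and Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bayesian regression histograms fit a step function to noisy data and let the posterior decide how many steps to use. Van der Pas and Ro\v{c}kov\'a showed that, when the truth is itself a step function, these posteriors concentrate at a near-minimax rate. Their argument goes through the general theory of tests, sieves and metric entropy. We give a self-contained proof in three short steps, in which the only expectation to be computed is the moment generating function of a chi-square variable. The posterior is unchanged, no assumption is added, and the result is an explicit finite-sample bound. One Gaussian integral and H\"older's inequality extend the proof from equivalent blocks to balanced intervals. In that case the proof also removes the extra logarithmic factor from the rate, and it shows that balance is not needed.
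\end{abstract}

\section{Introduction}

Regression trees and histograms cut the predictor space into cells and fit a constant on each. Their Bayesian versions, among them Bayesian CART \cite{cart} and BART \cite{bart}, put a prior on the partition and rely on it to prevent overfitting. A natural way to check that this works is to ask how quickly the posterior gathers around the function that generated the data.

Van der Pas and Ro\v{c}kov\'a \cite{PR} answered this question for one predictor and a piecewise constant truth $f_0$. Suppose that $K_{f_0}$ blocks of equal size are needed to represent $f_0$. Their main theorem states that the posterior concentrates at the rate $\sqrt{K_{f_0}\log(n/K_{f_0})/n}$, although the prior does not depend on $K_{f_0}$. A companion theorem treats partitions with random, balanced cells, at a slightly slower rate. The purpose of this note is to derive both theorems directly from Bayes' formula.

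\subsection*{Related Work}

The proofs in \cite{PR} choose a sieve, bound its local entropy, and check two conditions on the prior. They then invoke a theorem of Ghosal and van der Vaart \cite{GV}, which itself rests on constructing tests and combining them over nets and shells. Lian \cite{Lian} uses the same general theory for a bounded number of change-points.

Direct arguments are available for other posteriors. The shortest we know is that of Martin and Shen \cite{MS}, who bound the numerator and the denominator in Bayes' formula separately. They use a data-centered prior and raise the likelihood to a power $\alpha<1$, and their analysis needs this strict inequality. They mention, without proof, that $\alpha=1$ can be handled for bounded signals. Gao, van der Vaart and Zhou \cite{GVZ} and Belitser and Nurushev \cite{BN} cover many structured linear models, with elliptical Laplace priors and data-dependent measures respectively. Both build into the model weights a penalty that dominates the log-number of models of each size. The prior in \cite{PR} need not have this property.

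The devices we use are not new. Bounding a posterior probability by its square root and then summing is the method of Walker \cite{Walker} and of Walker, Lijoi and Pr\"unster \cite{WLP}. Jiang \cite{Jiang} allows other powers and has an example on binary regression histograms. These authors sum over a covering by small balls. Taking powers of the weights of whole models, together with exponential moments of projected noise, is an idea found in \cite{BN}. Projecting the noise and completing the square is standard in Gaussian model selection \cite{BM}. Our bound on the denominator adapts a symmetry argument of Castillo, Schmidt-Hieber and van der Vaart \cite{CSV}.

\subsection*{Our Contributions}

We combine these devices into a proof of Theorem 3.1 of \cite{PR} that takes about half a page and quotes no result on posterior distributions. Each partition is treated in one piece, and large and small partitions are treated alike. Tests, coverings, shells and sieves are therefore all absent, and no event of small probability has to be set aside.

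For Theorem 3.2 of \cite{PR} we add one observation. Integrating out the height of a cell with $m$ observations produces a factor of order $m^{-1/2}$, and these factors alone pay for the sum over all split points. This gives the theorem, and also the endpoint case in which the rate equals that for equivalent blocks. It also avoids a step of the original proof that does not hold as printed (Remark \ref{rem:gap}).

\subsection*{Notation}

A function $f$ is identified with its vector of values at the $n$ design points. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Euclidean inner product and norm, so that the empirical norm is $\|f\|_n=n^{-1/2}\|f\|_2$. The standard normal density is $\phi$, expectation under the true model is $\E$, and $a\lesssim b$ means $a\le Cb$ with $C$ independent of $n$. If $\xi$ is a standard normal vector and $P$ is an orthogonal projection of rank $d$, then $\|P\xi\|_2^2$ is $\chi^2_d$-distributed, so that
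\begin{equation}\label{eq:mgf}
\E\, e^{s\|P\xi\|_2^2}=(1-2s)^{-d/2},\qquad 0\le s<1/2 .
\end{equation}

\section{Bayesian Histogram Regression}

The model and the priors are those of \cite{PR}. We observe $\Y=(Y_1,\dots,Y_n)'$, where
\[
Y_i=f_0(x_i)+\xi_i,\qquad x_i=i/n,\qquad \xi=(\xi_1,\dots,\xi_n)'\sim\mathcal N(0,I_n).
\]
The truth $f_0=\sum_{k=1}^{K_0}\beta_k^0\,\Ind_{\Omega_k^0}$ is a step function on $K_0$ intervals, and it may depend on $n$. We put $B=\max_k|\beta_k^0|$.

The prior $\Pi$ draws a size $K$, then a partition $\Omega=\{\Omega_k\}_{k=1}^K$ of $(0,1]$ into intervals numbered from left to right, and then heights $\bb\in\R^K$. The resulting function is $f=f_{\bb}=\sum_{k=1}^K\beta_k\Ind_{\Omega_k}$. The number of design points in $\Omega_k$ is denoted by $n_k$.

\subsection{Prior on the Number of Steps}

Fix any $c>0$ (called $c_K$ in \cite{PR}) and let
\[
\Pi(K=k)\propto e^{-ck\log k}=k^{-ck}.
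\]
Here $k$ runs over the sizes that occur in the chosen class of partitions. These include $k=1$, so the normalizing constant lies between $1$ and $Z=\sum_{k\ge1}k^{-ck}<\infty$.

\subsection{Prior on Interval Partitions}

Given $K$, the partition is uniform among the members of size $K$ of one of two classes.

\subsubsection{Equivalent Blocks}

The only partition of size $K$ has cells $\Omega_k=((k-1)/K,\,k/K]$. One speaks of equivalent blocks when $K$ runs over the divisors of $n$, of equispaced blocks when it runs over all positive integers, and of dyadic trees when it runs over $1,2,4,\dots$. Our proof applies to each of these conventions.

\subsubsection{Balanced Intervals}

The $K-1$ split points are distinct elements of $\{x_1,\dots,x_{n-1}\}$, and the cells are closed on the right. They must satisfy $C_{\min}^2/K\le n_k/n\le C_{\max}^2/K$ for fixed constants $C_{\min}\le1\le C_{\max}$. Such a partition is determined by the positive integers $n_1,\dots,n_K$.

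Either class has at most $n^K$ members of size $K$. The prior probability of a member $\Omega$ of size $K$ therefore satisfies
\begin{equation}\label{eq:prior}
\Pi(\Omega)\le K^{-cK},\qquad\text{and}\qquad \Pi(\Omega)\ge Z^{-1}n^{-(c+1)K}\quad\text{if }K\le n.
\end{equation}

\subsection{Prior on Step Heights}

Given the partition, the heights have density $\pi(\bb\mid K)=\prod_{k=1}^K\phi(\beta_k)$.

\section{Main Results}

The rates are expressed through the following quantity from \cite{PR}.

\begin{definition}[Complexity of $f_0$]
For a given class of partitions, $K_{f_0}$ is the smallest size of a member $\Omega^*$ each of whose cells is contained in a single $\Omega_k^0$.
\end{definition}

On $\Omega^*$ we can thus write $f_0=f_{\bb^*}$ with all $|\beta_k^*|\le B$. Our bounds depend on $f_0$ and $n$ only through
\begin{equation}\label{eq:rho}
\rho=\log Z+K_{f_0}\big[(c+2)\log n+B^2+2\big].
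\end{equation}

\subsection{Posterior Concentration for Equivalent Blocks}

\begin{theorem}[Equivalent Blocks]\label{thm:EB}
Take the prior on equivalent blocks and suppose that $K_{f_0}\le n$. For every $R>0$,
\begin{equation}\label{eq:EB}
\E\,\Pi\big(n\|f-f_0\|_n^2\ge R\mid\Y\big)\le C_1\,e^{\rho/4-R/16},
\qquad C_1=\sum_{k\ge1}2^kk^{-ck/4}<\infty .
\end{equation}
In particular, if $B^2\lesssim\log n$ and $K_{f_0}\lesssim\sqrt n$, then for every $M_n\to\infty$,
\begin{equation}\label{eq:EBrate}
\Pi\Big(\|f-f_0\|_n\ge M_n n^{-1/2}\sqrt{K_{f_0}\log(n/K_{f_0})}\;\Big|\;\Y\Big)\to0
\end{equation}
in probability under $f_0$.
\end{theorem}

Statement \eqref{eq:EBrate} is Theorem 3.1 of \cite{PR}. To prepare for the proof, write $h=f-f_0$ and $A=\{f:\|h\|_2^2\ge R\}$. The likelihood ratio of $f$ to $f_0$ and its prior average are
\[
L(f)=\exp\big(\langle\xi,h\rangle-\tfrac12\|h\|_2^2\big),\qquad D=\int L\,d\Pi .
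\]
By Bayes' formula,
\begin{equation}\label{eq:bayes}
\Pi(A\mid\Y)=\sum_\Omega p_\Omega,\qquad
p_\Omega=\frac{\Pi(\Omega)}{D}\int \Ind_A(f_{\bb})\,L(f_{\bb})\,\pi(\bb\mid K)\,d\bb\;\in[0,1].
\end{equation}
We bound $D$ from below and $L$ from above, in both cases for every value of $\xi$. The resulting bound on $p_\Omega$ has infinite expectation. However, $p_\Omega\le1$, so we may pass to the fourth root, whose expectation is finite and summable over $\Omega$.

\begin{proof}
There are three steps.

\medskip\noindent\textbf{The denominator.}
Keep only the partition $\Omega^*$, of size $K=K_{f_0}$, and the heights $\bb^*+\bt$ with $\bt$ in the cube $Q=[-n^{-1/2},n^{-1/2}]^K$. For these, $h=f_{\bt}$ has $\|h\|_2^2\le1$, and the prior density of the heights is at least $\phi(B+1)^K$. Moreover $e^{\langle\xi,f_{\bt}\rangle}\ge1+\langle\xi,f_{\bt}\rangle$, and the last term is linear in $\bt$, so it integrates to zero over $Q$. Hence
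\begin{equation}\label{eq:D}
D\ge\Pi(\Omega^*)\,e^{-1/2}\big(2n^{-1/2}\phi(B+1)\big)^{K}\ge e^{-\rho},
\end{equation}
where the second inequality uses \eqref{eq:prior} and $2\phi(B+1)\ge e^{-B^2-3/2}$.

\medskip\noindent\textbf{One partition.}
Now let $\Omega$ be any partition in the class and $K$ its size. Let $P_\Omega$ be the orthogonal projection of $\R^n$ onto the span of $\Ind_{\Omega_1},\dots,\Ind_{\Omega_K}$ and $f_0$. Its rank is at most $K+1$, and its range contains $h$ for every step function $f$ on $\Omega$. Therefore
\[
\langle\xi,h\rangle=\langle P_\Omega\xi,h\rangle\le\|P_\Omega\xi\|_2^2+\tfrac14\|h\|_2^2 .
\]
If also $f\in A$, this gives $L(f)\le\exp(\|P_\Omega\xi\|_2^2-R/4)$. By \eqref{eq:bayes}, \eqref{eq:D} and \eqref{eq:prior},
\[
p_\Omega\le K^{-cK}\exp\big(\rho-R/4+\|P_\Omega\xi\|_2^2\big).
\]

\medskip\noindent\textbf{The sum.}
Since $p_\Omega\le p_\Omega^{1/4}$, formula \eqref{eq:mgf} with $s=1/4$ yields
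\[
\E\,p_\Omega\le K^{-cK/4}\,e^{\rho/4-R/16}\,2^{(K+1)/2}\le 2^KK^{-cK/4}\,e^{\rho/4-R/16}.
\]
There is at most one partition of each size, so summing over $K$ proves \eqref{eq:EB}.

\medskip\noindent\textbf{Conclusion.}
Let $n\e_n^2=K_{f_0}\log(n/K_{f_0})$. If $K_{f_0}\lesssim\sqrt n$, then $\log n\lesssim\log(n/K_{f_0})$ for large $n$. Together with $B^2\lesssim\log n$, this gives $\rho\lesssim n\e_n^2$ and $n\e_n^2\to\infty$. For $R=M_n^2n\e_n^2$ the bound \eqref{eq:EB} thus tends to zero, and Markov's inequality gives \eqref{eq:EBrate}.
\end{proof}

\subsection{Posterior Concentration for Balanced Intervals}

There are now many partitions of each size. To pay for them, we integrate the likelihood over the heights instead of bounding it uniformly, and we use the power $3/4$ instead of $1/4$.

\begin{theorem}[Balanced Intervals]\label{thm:BI}
Take the prior on balanced intervals and suppose that $K_{f_0}\le n$. For every $R>0$,
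\begin{equation}\label{eq:BI}
\E\,\Pi\big(n\|f-f_0\|_n^2\ge R\mid\Y\big)\le C_2\,e^{\frac34(\rho-R/10)},
\qquad C_2=4\sum_{k\ge1}10^kk^{-3ck/4}<\infty .
\end{equation}
In particular, if $\gamma\ge1/2$, $B^2\lesssim\log^{2\gamma}n$ and $K_{f_0}\lesssim\sqrt n$, then for every $M_n\to\infty$,
\begin{equation}\label{eq:BIrate}
\Pi\Big(\|f-f_0\|_n\ge M_n n^{-1/2}\sqrt{K_{f_0}\log^{2\gamma}(n/K_{f_0})}\;\Big|\;\Y\Big)\to0
\end{equation}
in probability under $f_0$.
\end{theorem}

Theorem 3.2 of \cite{PR} is statement \eqref{eq:BIrate} for $\gamma>1/2$.

\begin{proof}
We keep the notation above. The bound \eqref{eq:D} used only \eqref{eq:prior} about the class of partitions, so it still holds.

\medskip\noindent\textbf{One partition.}
Fix $\Omega$ of size $K$ and put $g=\frac54P_\Omega\xi$. For a step function $f\in A$ on $\Omega$, completing the square gives
\[
\log L(f)\le-\tfrac{R}{10}+\langle P_\Omega\xi,h\rangle-\tfrac25\|h\|_2^2
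=-\tfrac{R}{10}+\tfrac58\|P_\Omega\xi\|_2^2-\tfrac25\|h-g\|_2^2 .
\]
Let $a_k$ be the average of $f_0+g$ over the design points in $\Omega_k$. Then $\|h-g\|_2^2\ge\sum_kn_k(\beta_k-a_k)^2$. Since $\phi\le(2\pi)^{-1/2}$,
\[
\int e^{-\frac25n_k(\beta_k-a_k)^2}\phi(\beta_k)\,d\beta_k\le\Big(\frac{5}{4n_k}\Big)^{1/2}.
\]
Inserting these bounds and \eqref{eq:D} into \eqref{eq:bayes}, we obtain
\[
p_\Omega\le\Pi(\Omega)\exp\big(\rho-\tfrac{R}{10}+\tfrac58\|P_\Omega\xi\|_2^2\big)\prod_{k=1}^K\Big(\frac{5}{4n_k}\Big)^{1/2}.
\]

\medskip\noindent\textbf{The sum.}
We use $p_\Omega\le p_\Omega^{3/4}$. For $s=\frac34\cdot\frac58=\frac{15}{32}$, the expectation \eqref{eq:mgf} is at most $4^{K+1}$. As $4\,(5/4)^{3/8}\le5$, it follows that
\begin{equation}\label{eq:one}
\E\,p_\Omega\le4\cdot5^K\,e^{\frac34(\rho-R/10)}\;\Pi(\Omega)^{3/4}\prod_{k=1}^Kn_k^{-3/8}.
\end{equation}
Now sum over the partitions of size $K$. Their total prior mass is at most $K^{-cK}$, and they have distinct vectors $(n_1,\dots,n_K)$. H\"older's inequality therefore gives
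\begin{align*}
\sum_\Omega\Pi(\Omega)^{3/4}\prod_{k=1}^Kn_k^{-3/8}
&\le\Big(\sum_\Omega\Pi(\Omega)\Big)^{3/4}\Big(\sum_\Omega\prod_{k=1}^Kn_k^{-3/2}\Big)^{1/4}\\
&\le K^{-3cK/4}\Big(\sum_{m\ge1}m^{-3/2}\Big)^{K/4}\le2^KK^{-3cK/4},
\end{align*}
because the last series is at most $3$. Combining this with \eqref{eq:one} and summing over $K$ proves \eqref{eq:BI}.

\medskip\noindent\textbf{Conclusion.}
With $n\e_n^2=K_{f_0}\log^{2\gamma}(n/K_{f_0})$, the assumptions again give $\rho\lesssim n\e_n^2$ and $n\e_n^2\to\infty$. Take $R=M_n^2n\e_n^2$ and apply Markov's inequality.
\end{proof}

\begin{remark}
In both theorems a sufficiently large constant can replace $M_n$. Without the assumptions on $B$ and $K_{f_0}\lesssim\sqrt n$, the bounds \eqref{eq:EB} and \eqref{eq:BI} give the rate $n^{-1/2}\sqrt{K_{f_0}(\log n+B^2)}$ whenever $K_{f_0}\le n$. For $B^2\lesssim\log n$, this is the rate stated in \cite{PR} for $K_{f_0}\gtrsim\sqrt n$.
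\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:BI} never uses the balance condition, so it also applies to the class of all partitions with splits at design points. At the design points, $f_0$ agrees with a step function on such a partition with at most $K_0$ cells. Neither the data nor $\|\cdot\|_n$ depends on its other values. For this class, and for $B^2\lesssim\log n$ and $K_0\lesssim\sqrt n$, the rate is therefore $n^{-1/2}\sqrt{K_0\log(n/K_0)}$, wherever the jumps lie.
\end{remark}

\begin{remark}\label{rem:gap}
The proof of Theorem 3.2 in \cite{PR} truncates the size at $k_n\propto K_{f_0}\log^{2\gamma-1}(n/K_{f_0})$. The sufficient condition displayed there for (C2) requires $c(k_n+1)\log(k_n+1)-2n\e_n^2\to\infty$. When $K_{f_0}$ is bounded, the first term has order $(\log n)^{2\gamma-1}\log\log n$ and the second has order $(\log n)^{2\gamma}$, so this requirement fails. Theorem \ref{thm:BI} shows that the statement itself is correct.
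\end{remark}

\section{Discussion}

The proofs show what each part of the prior contributes. The rate is set by $\rho$, the cost of placing prior mass on one small cube around $f_0$. The noise contributes a factor exponential in $K$, which $K^{-cK}$ overcomes for every $c>0$. This is why $c$ needs no tuning. When the splits are random, the bounded density of the heights supplies the penalty that controls their locations.

The argument is tailored to the Gaussian likelihood with known variance. The proof of Theorem \ref{thm:BI} also uses that there is only one predictor, since it identifies a partition with its list of cell counts. For trees in several variables that step would have to be replaced.

\small
\begin{thebibliography}{99}

\bibitem{cart}
H.~A. Chipman, E.~I. George, and R.~E. McCulloch.
\newblock Bayesian CART model search.
\newblock {\em JASA}, 93(443):935--948, 1998.

\bibitem{bart}
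H.~A. Chipman, E.~I. George, and R.~E. McCulloch.
\newblock BART: Bayesian additive regression trees.
\newblock {\em Ann. Appl. Stat.}, 4(1):266--298, 2010.

\bibitem{PR}
S.~van~der Pas and V.~Ro\v{c}kov\'a.
\newblock Bayesian dyadic trees and histograms for regression.
\newblock In {\em Advances in Neural Information Processing Systems 30}, pages 2089--2099, 2017. arXiv:1708.00078.

\bibitem{GV}
S.~Ghosal and A.~W. van~der Vaart.
\newblock Convergence rates of posterior distributions for noniid observations.
\newblock {\em Ann. Statist.}, 35(1):192--223, 2007.

\bibitem{Lian}
H.~Lian.
\newblock Posterior convergence and model estimation in Bayesian change-point problems.
\newblock arXiv:0808.2700, 2008.

\bibitem{MS}
R.~Martin and W.~Shen.
\newblock Asymptotically optimal empirical Bayes inference in a piecewise constant sequence model.
\newblock arXiv:1712.03848, 2017. Later expanded, with C.~Liu, as {\em Empirical priors and posterior concentration in a piecewise polynomial sequence model}.

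\bibitem{GVZ}
C.~Gao, A.~W. van~der Vaart, and H.~H. Zhou.
\newblock A general framework for Bayes structured linear models.
\newblock arXiv:1506.02174, 2015.

\bibitem{BN}
E.~Belitser and N.~Nurushev.
\newblock General framework for projection structures.
\newblock arXiv:1904.01003, 2019.

\bibitem{Walker}
S.~G. Walker.
\newblock New approaches to Bayesian consistency.
\newblock {\em Ann. Statist.}, 32(5):2028--2043, 2004.

\bibitem{WLP}
S.~G. Walker, A.~Lijoi, and I.~Pr\"unster.
\newblock On rates of convergence for posterior distributions in infinite-dimensional models.
\newblock {\em Ann. Statist.}, 35(2):738--746, 2007.

\bibitem{Jiang}
W.~Jiang.
\newblock Some simple formulas for posterior convergence rates.
\newblock {\em International Scholarly Research Notices}, Article ID 469340, 2014.

\bibitem{BM}
L.~Birg\'e and P.~Massart.
\newblock Gaussian model selection.
\newblock {\em J. Eur. Math. Soc.}, 3(3):203--268, 2001.

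\bibitem{CSV}
I.~Castillo, J.~Schmidt-Hieber, and A.~W. van~der Vaart.
\newblock Bayesian linear regression with sparse priors.
\newblock {\em Ann. Statist.}, 43(5):1986--2018, 2015.

\end{thebibliography}

\end{document}
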